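# LIMITS ON THE SMOOTHNESS OF INTERIOR POINT MAPS FOR CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential reduction method of Monteiro and Pang treats semidefinite complementarity through the map $(XY+YX)/2$. We study how smooth, up to the boundary, a map with the same interiority, nonsingularity, and properness properties can be on another proper cone. Such a map has order $m$ if its norm controls the $m$th power of the duality gap near the origin. Every proper cone has a map of order $m$ and class $C^{m-1,1}$. A map of order $m$ and class $C^{2m}$ forces the cone to be semialgebraic, and one of order $1$ and class $C^2$ exists exactly when the cone is symmetric. Both thresholds are sharp. In particular, the exponential cone has no analytic interior point map and no $C^\infty$ one of finite order. The cones of doubly nonnegative matrices of size at least five have no $C^1$ map of order $1$, although every proper hyperbolicity cone has a polynomial map of finite order.

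**Key words.** constrained equation, interior point map, complementarity problem, symmetric cone, semialgebraic set, exponential cone, error bound

**AMS subject classifications.** 90C25, 90C33, 90C51, 14P10

## 1. Introduction.

In [15], Monteiro and Pang gave a potential reduction Newton method for constrained equations and applied it to problems on the positive semidefinite cone. Their applications rest on the map $(XY+YX)/2$ of [1, 14]. This map is smooth, its norm bounds the duality gap, and semidefinite matrices $X,Y$ are positive definite whenever its value is. In response to a referee, they asked whether the framework extends to general cones and how its ingredients depend on the geometry of the cone [15, section 2.1]. The goal of this paper is to determine how much of this behavior can survive on other cones.

The problem is as follows. Let $K\subset\Re^n$ be a proper cone (closed, convex, pointed, and with nonempty interior), let $K^*$ be its dual, and set
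$$\Omega\equiv K\times K^*,\qquad \mathcal C\equiv\{(x,y)\in\Omega: x^Ty=0\}.$$
Given a map $\Phi:\Omega\to\Re^n$ with zero set $\mathcal C$, the complementarity problem for a function $f$ becomes the constrained equation
$$\Phi(x,y)=0,\qquad f(x)-y=0,\qquad (x,y)\in\Omega. \tag{1}$$
We call $\Phi$ an interior point map if it satisfies four conditions drawn from [15] and listed in section 2.1. It has order $m$ if $x^Ty=O(\|\Phi(x,y)\|^{1/m})$ near the origin, on the region in which the method operates.

In section 2, we show that every proper cone has a map of order $m$ and class $C^{m-1,1}$, and that class $C^{2m}$ is possible only for semialgebraic cones. Section 3 concerns order $1$. There, class $C^2$ is possible exactly for symmetric cones, and even class $C^1$ is impossible for some simple spectrahedral cones. In section 4, we construct a nonsemialgebraic cone with maps of order $m$ and class $C^{2m-1,1}$ for all $m$, and polynomial maps for all proper hyperbolicity cones. The negative results concern smoothness up to the boundary. They do not exclude maps that are smooth only in the interior, and they are not iteration bounds.

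The closest earlier obstructions concern bilinear equations. Rudolf, Noyan, Papp, and Alizadeh [19] showed that several cones have fewer than $n$ independent bilinear forms vanishing on $\mathcal C$. Gowda and Tao [7] studied these forms through the automorphism group. Counting forms says nothing about nonlinear maps, and it cannot exclude homogeneous cones, which have a full set of bilinear complementarity equations [10, Proposition 2.7]. Symmetric cones are also characterized by the existence of self-scaled barriers [8, 17], whereas our hypotheses involve no barrier or scaling. The non-Hölderian error bounds for the exponential cone in [12] concern feasibility problems and are a different phenomenon. On the positive side, Yoshise [22] developed interior point maps on symmetric cones, and smoothing methods for general cones appear in [5, 18].

We use the following terminology. The interior and boundary of a set are denoted by int and bd, and $B(w,\delta)$ is a closed Euclidean ball. A map on $\Omega$ is of class $C^k$ if its derivatives of order at most $k$ extend continuously from $\operatorname{int}\Omega$ to $\Omega$. It is of class $C^{k,1}$ if, in addition, those of order $k$ are Lipschitz. It has an *expansion of degree $k$* if it equals $P(\zeta)+o(\|\zeta\|^k)$ as $\zeta\to0$ in $\Omega$, for a polynomial map $P$ of degree at most $k$. Every $C^k$ map has such an expansion. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A proper cone is *symmetric* if its linear automorphisms act transitively on its interior and it is self-dual for some inner product. A dot denotes a directional derivative.

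## 2. Smoothness and order of interior point maps.

This section has four subsections. The first states the assumptions, the second derives an existence lemma, the third constructs maps for an arbitrary cone, and the fourth proves the main lower bound.

### 2.1. Basic assumptions.

DEFINITION 1. *A continuous map $\Phi:\Omega\to\Re^n$ is an* interior point map *for $K$ if there is a closed convex set $S\subset\Re^n$ containing $0$ such that, with $\mathcal U\equiv\Phi^{-1}(\operatorname{int}S)$, the following conditions hold.*

(M1) $\Phi^{-1}(0)=\mathcal C$.

(M2) $\emptyset\ne\mathcal U\subset\operatorname{int}\Omega$.

(M3) *$\Phi$ is continuously differentiable on $\mathcal U$, and at each point of $\mathcal U$, every nonzero $(\dot x,\dot y)$ in the kernel of $\Phi'$ satisfies $\dot x^T\dot y<0$.*

(M4) *Under the map $H(x,y)\equiv(\Phi(x,y),x-y)$, every compact subset of $S\times\Re^n$ has a compact preimage.*

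*For an integer $m\ge1$, the map has* order $m$ *if there is a constant $\kappa$ such that*
$$x^Ty\le\kappa\,\|\Phi(x,y)\|^{1/m} \tag{2}$$
*for all $(x,y)\in\mathcal U$ near the origin.*

Consider (1) with the target set $S\times\Re^n$, as in [15, Lemma 3]. Condition (M2) is then assumption (A2) of [15], and (M3) gives the nonsingularity assumption (A3) for every smooth monotone $f$. Condition (M4) is the properness hypothesis of [15, Theorem 2] for $f(x)=x$. Our negative results use (M3) only when $\dot x=\dot y$, so they need these hypotheses for that single problem only.

The assumptions of [15] on the potential function impose no further restriction on our constructions. In each of them $S$ is a cone. By Lemma 1(a) below, it can be shrunk to a simplicial cone, which a linear change of variables turns into the orthant treated in [15].

Inequality (2) describes how well a small residual certifies a small gap. If it holds on all of $\Omega$, then (M4) is automatic, because $\|x\|^2+\|y\|^2=\|x-y\|^2+2x^Ty$.

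Given an interior point map, we fix $w^0$ and $\delta>0$ with $B(w^0,2\delta)\subset\operatorname{int}S$. By convexity,
$$t\,B(w^0,2\delta)\subset\operatorname{int}S\qquad\forall\,t\in(0,1]. \tag{3}$$

### 2.2. Existence of nearly complementary pairs.

The following lemma supplies the points at which we test $\Phi$. Part (a) is the continuation argument behind [15, Theorem 2].

LEMMA 1. *Let $\Phi$ be an interior point map.*

(a) $H(\mathcal U)=\operatorname{int}S\times\Re^n$.

(b) *If $\Phi$ has order $m$, there is $\rho>0$ with the following property. For all $(\bar x,\bar y)\in\mathcal C$ and $w\in\operatorname{int}S$ of norm at most $\rho$, there is $r\in\Re^n$ such that $(x,y)\equiv(\bar x+r,\bar y+r)\in\mathcal U$ and*
$$\Phi(x,y)=w,\qquad \|r\|^2\le x^Ty\le\kappa\|w\|^{1/m}.$$

*Proof.* By (M3), $H'$ is nonsingular on $\mathcal U$, so $H(\mathcal U)$ is open. By (M4), it is closed in the connected set $\operatorname{int}S\times\Re^n$. It is nonempty, and (a) follows.

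For (b), choose $(x,y)\in\mathcal U$ with $H(x,y)=(w,\bar x-\bar y)$. Since $H^{-1}(0)=\{0\}$, condition (M4) implies that all such pairs tend to the origin as $\rho\to0$. Hence (2) applies when $\rho$ is small. Finally, $r\equiv x-\bar x=y-\bar y$ satisfies
$$\|r\|^2=(x-\bar x)^T(y-\bar y)=x^Ty-\bar x^Ty-x^T\bar y\le x^Ty.\qquad\square$$

### 2.3. Maps for an arbitrary cone.

We first show that any finite smoothness can be obtained by raising the order. The construction smooths the projection onto $K$ by convolution, as in [18], and determines the smoothing radius implicitly, as in Lieberman's regularized distance [11].

THEOREM 1. *For every $m\ge1$, every proper cone has an interior point map of order $m$ and class $C^{m-1,1}$.*

*Proof.* Let $S\equiv K\cap K^*$. This cone has nonempty interior. Otherwise, some $v\neq0$ would be nonnegative on $K$ and nonpositive on $K^*$, giving $v\in K^*$ and $v^Tv\le0$.

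Let $\Pi$ be the Euclidean projection onto $K$. Let $\xi$ be a centered Gaussian vector with covariance $I/(4n)$, and put $\Pi_\tau(z)\equiv\mathbb E\,\Pi(z+\tau\xi)$ for $\tau\ge0$. Moreau's decomposition gives
$$\Pi_\tau(z)\in K,\qquad \Pi_\tau(z)-z\in K^*. \tag{4}$$
This map is $1$-Lipschitz in $z$ and $\frac12$-Lipschitz in $\tau$. By the contraction principle, the equation
$$r=x-\Pi_{\|r\|}(x-y) \tag{5}$$
has a unique solution $r=\Psi(x,y)$, and $\Psi$ is Lipschitz on $\Re^{2n}$. It vanishes exactly when $x=\Pi(x-y)$, that is, on $\mathcal C$. Define $\Phi\equiv\|\Psi\|^{m-1}\Psi$. Then (M1) holds.

By (4) and (5), $x\in r+K$ and $y\in r+K^*$, so $\mathcal U\subset\operatorname{int}\Omega$. For $r\in\operatorname{int}S$, the pair $x=y=r+\Pi_{\|r\|}(0)$ lies in $\mathcal U$. This proves (M2).

Write $z\equiv x-y$. On $\mathcal U$, the equation $\dot\Phi=0$ gives $\dot r=0$. Hence $\dot x=J\dot z$ and $\dot y=(J-I)\dot z$, where $J\equiv\mathbb E\,\Pi'(z+\|r\|\xi)$. Almost everywhere, $\Pi'$ is symmetric with spectrum in $[0,1]$. It equals $I$ on $\operatorname{int}K$ and $0$ on $-\operatorname{int}K^*$. Thus $0\prec J\prec I$, which gives (M3).

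The vector $d\equiv x-\Pi(z)$ has norm at most $\frac32\|r\|$, which gives (M4). Since $\|2\Pi(z)-z\|=\|z\|$, we also have
$$x^Ty=d^T(2\Pi(z)-z)+\|d\|^2\le\|d\|(\|z\|+\|d\|).$$
Therefore $\Phi$ has order $m$.

It remains to check smoothness. For $\tau>0$ and $k\geq 1$, the $k$th derivatives of $\Pi_\tau(z)$ in $(z,\tau)$ are $O(\tau^{1-k})$, uniformly in $z$. Indeed, the differentiated Gaussian kernel has integral zero, so we may subtract $\Pi(z)$ under the integral and use the Lipschitz property. The $r$-derivative of the right side of (5) has norm at most $\frac12$. Implicit differentiation and induction now give, outside $\mathcal C$,
$$\|D^k\Psi\|\le C_k\|\Psi\|^{1-k},\qquad \|D^k\Phi\|\le C_k\|\Psi\|^{m-k}.$$
Because $\|\Psi\|=O(\operatorname{dist}(\cdot,\mathcal C))$, the derivatives of $\Phi$ of order at most $m-1$ exist and vanish on $\mathcal C$. Along a segment missing $\mathcal C$, the map $D^{m-1}\Phi$ is Lipschitz, since $D^m\Phi$ is bounded. If a segment meets $\mathcal C$, the values of $D^{m-1}\Phi$ at both ends are bounded by a constant times its length. Hence $\Phi$ is of class $C^{m-1,1}$. $\square$

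### 2.4. A lower bound on the order.

We use the following theorem of Bröcker [4]; see also [13].

PROPOSITION 1. *Let $A\subset\Re^k\times\Re^N$ be bounded and semialgebraic. If a sequence of nonempty compact fibers $\{\zeta:(a_j,\zeta)\in A\}$ converges in the Hausdorff metric to a compact set, then that set is semialgebraic.*

THEOREM 2. *Let $\Phi$ be an interior point map for $K$. Then $K$ is semialgebraic under either of the following conditions:*

(a) *$\Phi$ has order $m$ and an expansion of degree $2m$;*

(b) *near the origin, $\Phi$ is the restriction of a real analytic map defined on a neighborhood of $0$ in $\Re^{2n}$.*

*Proof.* Assume (a), and let $P$ be the polynomial in the expansion. For $\varepsilon,t\in(0,1]$, define the semialgebraic family
$$E(\varepsilon,t)\equiv\{\zeta\in\Re^{2n}:\|\zeta\|\le1,\ P(t\zeta)\in(\varepsilon t)^{2m}B(w^0,\delta)\}.$$
Let $\varepsilon_j\equiv1/j$, and choose $t_j\downarrow0$ such that
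$$\|\Phi(t_j\zeta)-P(t_j\zeta)\|\le\delta(\varepsilon_jt_j)^{2m}\qquad\forall\,\zeta\in\Omega\cap B(0,1). \tag{6}$$
Put $A_j\equiv E(\varepsilon_j,t_j)\cap\Omega$. If $\zeta=(x,y)\in A_j$, then $\Phi(t_j\zeta)\in(\varepsilon_jt_j)^{2m}B(w^0,2\delta)$. By (3), (M2), and (2),
$$\zeta\in\operatorname{int}\Omega,\qquad x^Ty=O(\varepsilon_j^2), \tag{7}$$
uniformly on $A_j$.

The first relation shows that $A_j$ is both open and closed in $E(\varepsilon_j,t_j)$. Take a cylindrical decomposition of the total space of the family, with $(\varepsilon,t)$ as the first coordinates. It has finitely many cells, and their nonempty fibers are connected. Each $A_j$ is therefore the fiber of a union of cells. Along a subsequence this union is the same, so the sets $A_j$ are fibers of one semialgebraic set.

We claim that $A_j\to\mathcal C\cap B(0,1)$. By (7), every accumulation point of a sequence $\zeta^j\in A_j$ lies in this set. Conversely, let $\bar\zeta\in\mathcal C$ with $\|\bar\zeta\|<1$. Apply Lemma 1(b) to $t_j\bar\zeta$ and $w=(\varepsilon_jt_j)^{2m}w^0$. It gives $\zeta^j\in\Omega$ with
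$$\Phi(t_j\zeta^j)=(\varepsilon_jt_j)^{2m}w^0,\qquad\|\zeta^j-\bar\zeta\|=O(\varepsilon_j).$$
By (6), $\zeta^j\in A_j$ for large $j$. Such points $\bar\zeta$ are dense in $\mathcal C\cap B(0,1)$, so the claim follows by compactness of the ball. Proposition 1 shows that $\mathcal C\cap B(0,1)$ is semialgebraic. So are its projection $K\cap B(0,1)$ and the cone $K$.

Now assume (b), and let $\hat\Phi$ be the analytic map. By Lemma 1(a), we may replace $S$ by the convex hull of $0$ and $B(w^0,2\delta)$, which is semialgebraic. For small $t>0$, the set
$$E\equiv\{\zeta:\|\zeta\|<t,\ \hat\Phi(\zeta)\in\operatorname{int}S\}$$
is bounded and semianalytic, and it misses $\operatorname{bd}\Omega$. Hence $E\cap\Omega$ is a union of its connected components, and the closure of $E\cap\Omega$ is a compact semianalytic subset of $\Omega$ [2, section 2]. On this closure, $\hat\Phi=0$ implies $x^Ty=0$.

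The Łojasiewicz inequality [2, Theorem 6.4] states that if $\varphi_1,\varphi_2$ are analytic near a compact semianalytic set, and $\varphi_2$ vanishes wherever $\varphi_1$ does on that set, then $|\varphi_2|^N\le C|\varphi_1|$ there for some $N$ and $C$. Taking $\varphi_1=\|\hat\Phi\|^2$ and $\varphi_2=x^Ty$ shows that $\Phi$ has finite order. Thus (a) applies. $\square$

Theorems 1 and 2 give the following result.

COROLLARY 1. *Let $K$ be a proper cone that is not semialgebraic. The least order $m(k)$ of a $C^k$ interior point map for $K$ satisfies*
$$\lfloor k/2\rfloor+1\le m(k)\le k+1.$$
*In particular, $K$ has no $C^\infty$ interior point map of finite order. It also has no interior point map that is analytic at the origin.*

The corollary applies to the exponential cone, which has the epigraph of $e^t$ as a slice, and to power cones with irrational exponents. Auxiliary variables do not remove the obstruction. If $K$ is a linear image of an affine slice of a proper cone $K'$, then $K'$ is not semialgebraic either.

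## 3. Maps of order one.

The map $(XY+YX)/2$ has order $1$, since its trace is the duality gap. We now examine this case, first with two derivatives and then with one.

### 3.1. Twice differentiable maps.

Let $G$ be the identity component of the linear automorphism group of $K$, and let $\mathfrak g$ be its Lie algebra. We use the following known facts.

(F1) A matrix $L$ belongs to $\mathfrak g$ if and only if $y^TLx=0$ on $\mathcal C$ [20, 7].

(F2) $G$ preserves a Riemannian metric on $\operatorname{int}K$, and the stabilizer of each interior point is compact [6, Chapter I].

(F3) If $\mathfrak r$ is the solvable radical of $\mathfrak g$, then the ideal $[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices. If this ideal is zero, then $\mathfrak g$ is the direct sum of its center and a semisimple ideal [3, Chapter I, sections 5–6].

(F4) A semisimple Lie algebra of real matrices is closed under adjoints for some inner product [16].

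The next lemma places no restriction on the number of equations and assumes no nonsingularity. Its last step, from a reductive transitive group to self-duality, is classical in the theory of homogeneous cones (cf. [21]).

LEMMA 2. *Let $P:\Re^n\times\Re^n\to\Re^k$ be a bilinear map vanishing on $\mathcal C$. Suppose that, for some open set $O$, the set $W\equiv P^{-1}(O)\cap\Omega$ is nonempty and contained in $\operatorname{int}\Omega$. Then $K$ is symmetric.*

*Proof.* Call two pairs equivalent if they give the same value of $y^TLx$ for every $L\in\mathfrak g$. By (F1), $P$ takes the same value at equivalent pairs. Thus $W$ is open, and
$$\text{no pair in }W\text{ is equivalent to a pair in }\operatorname{bd}\Omega. \tag{8}$$
Fix $x$ such that the open set $W_x\equiv\{y:(x,y)\in W\}$ is nonempty.

*Step 1: $G$ is transitive on $\operatorname{int}K$, and $G^T$ is transitive on $\operatorname{int}K^*$.* Let $y\in W_x$. If some $v\ne0$ were orthogonal to $\mathfrak gx$, all pairs $(x,y+tv)$ would be equivalent. Since $K^*$ contains no line, one of them would lie in $\operatorname{bd}\Omega$, contrary to (8). Hence $\mathfrak gx=\Re^n$, and the orbit $Gx$ is open. By (F2), it contains a Riemannian ball of fixed radius about each of its points. It is therefore also closed in $\operatorname{int}K$, and equals $\operatorname{int}K$. The same argument applies with $x$ and $y$ exchanged.

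*Step 2: if $\{T^{-1}AT:T\in G\}$ is bounded, then every generator of an extreme ray of $K$ is an eigenvector of $A$.* Choose $c>0$ such that $cx\pm T^{-1}ATx\in K$ for all $T\in G$. Applying $T$ and using Step 1, we obtain $(cI\pm A)K\subset K$. If $u$ generates an extreme ray, the identity $2cu=(cI+A)u+(cI-A)u$ then shows that $Au\in\Re u$.

*Step 3: every abelian ideal $\mathfrak a\subset\mathfrak g$ consisting of nilpotent matrices is zero.* Choose an inner product $(\cdot,\cdot)$ on $\mathfrak a$ that is invariant under conjugation by the compact stabilizer of $x$. For $y\in\Re^n$, define $A_y\in\mathfrak a$ by
$$(A_y,A')=y^TA'x\qquad\forall\,A'\in\mathfrak a.$$
If $A'\in\mathfrak a$ and $A'x=0$, then $e^{tA'}$ is both bounded and polynomial in $t$, so $A'=0$. It follows that the linear map $y\mapsto A_y$ is onto $\mathfrak a$.

Let $y\in W_x$ and $A\equiv A_y$, and consider the linear functional
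$$\varphi(L)\equiv y^T[L,A]x=(A,[L,A]),\qquad L\in\mathfrak g.$$
By invariance of the inner product, $\varphi(L)=0$ whenever $Lx=0$. Hence $\varphi(L)=v^TLx$ for some vector $v$. Because $\mathfrak a$ is an abelian ideal, $[[L,A],A]=0$. This gives $e^{-tA}Le^{tA}=L+t[L,A]$ and $\varphi([L,A])=0$. Consequently,
$$(y-tv)^Te^{-tA}Le^{tA}x=y^TLx+t\varphi(L)-t\varphi(L)-t^2\varphi([L,A])=y^TLx.$$
Thus all pairs $(e^{tA}x,\,e^{-tA^T}(y-tv))$ are equivalent to $(x,y)$. If $v\ne0$, then $y-tv\in\operatorname{bd}K^*$ for some $t$. As $e^{-tA^T}$ is an automorphism of $K^*$, this contradicts (8). Therefore $v=0$.

We have shown that $(A,[L,A])=0$ for all $L\in\mathfrak g$ and all $A$ in a nonempty open subset of $\mathfrak a$. This polynomial identity then holds for all $A\in\mathfrak a$, so conjugation by $G$ preserves the norm of $\mathfrak a$. By Step 2 and nilpotency, each $A\in\mathfrak a$ vanishes on every extreme ray. These rays span $\Re^n$, and so $\mathfrak a=0$.

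*Step 4: $K$ is self-dual for some inner product.* If $[\mathfrak g,\mathfrak r]$ were nonzero, the last nonzero term of its derived series would contradict Step 3. By (F3), $\mathfrak g=\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ central and $\mathfrak s$ semisimple. By Step 2, the matrices in $\mathfrak z$ are simultaneously diagonalizable over $\Re$. The projections $P_i$ associated with their joint eigenspace decomposition commute with $\mathfrak g$.

Take an inner product $\langle\cdot,\cdot\rangle_0$ for $\mathfrak s$ as in (F4), and put $\langle u,v\rangle\equiv\sum_i\langle P_iu,P_iv\rangle_0$. The adjoints of elements of $\mathfrak s$ are unchanged, and the elements of $\mathfrak z$ become self-adjoint. Thus $G$ is closed under adjoints. Let $K^\dagger$ be the dual of $K$ for this inner product. By Step 1, both $\operatorname{int}K$ and $\operatorname{int}K^\dagger$ are orbits of $G$. They intersect, by the separation argument in the proof of Theorem 1, so they coincide. $\square$

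THEOREM 3. *For a proper cone $K$, the following statements are equivalent:*

(a) *$K$ is symmetric;*

(b) *$K$ has a bilinear interior point map of order $1$;*

(c) *$K$ has a $C^2$ interior point map of order $1$;*

(d) *$K$ has an interior point map of order $1$ with an expansion of degree $2$.*

*Proof.* Clearly (b) implies (c), and (c) implies (d). Assume (d), and let $P$ be the polynomial in the expansion. Since $\mathcal C$ is closed under positive scaling, each homogeneous part of $P$ vanishes on $\mathcal C$. Since $\mathcal C$ contains $K\times\{0\}$ and $\{0\}\times K^*$, the map $P$ is bilinear.

Let $O\equiv\operatorname{int}B(w^0,\delta)$. If $\zeta\in\Omega$ and $P(\zeta)\in O$, then $\Phi(t\zeta)\in t^2O$ for small $t>0$. Hence $\zeta\in\operatorname{int}\Omega$, by (3) and (M2). Next, Lemma 1(b), applied at the origin with $w=t^2w^0$, gives a bounded family $\zeta_t\in\Omega$ with $\Phi(t\zeta_t)=t^2w^0$. Every accumulation point as $t\downarrow0$ satisfies $P(\zeta)=w^0$. Lemma 2 now yields (a).

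The implication from (a) to (b) is known [14, 22], and we recall the argument. Identify $K^*$ with $K$ through the inner product of the Euclidean Jordan algebra of $K$ [6]. Take $\Phi(x,y)\equiv x\circ y=L_xy$ and $S\equiv K$. The product vanishes on $\mathcal C$, and $\langle e,\Phi\rangle=\langle x,y\rangle$, where $e$ is the unit. This gives (M1), (M4), and order $1$.

If $x\in\operatorname{bd}K$, some nonzero idempotent $c$ satisfies $x\circ c=0$. Then $\langle x\circ y,c\rangle=0$, so $x\circ y\notin\operatorname{int}K$. The same holds if $y\in\operatorname{bd}K$. Since $(e,e)\in\mathcal U$, (M2) follows.

Let $Q$ denote the quadratic representation. Polarizing the fundamental formula gives, on $\mathcal U$,
$$L_xL_y+L_yL_x=L_{x\circ y}+Q(x^{1/2})\,L_{Q(x^{-1/2})y}\,Q(x^{1/2})\succ0.$$
For a nonzero solution of $L_y\dot x+L_x\dot y=0$, write $\dot x=L_xu$. Then $u\ne0$ and $\langle\dot x,\dot y\rangle=-\langle u,L_yL_xu\rangle<0$, which is (M3). $\square$

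### 3.2. Continuously differentiable maps.

A single continuous derivative already restricts how the faces of $K$ can fit together. The restriction resembles Whitney's condition (a) for stratifications. For $x\in K$, let $N(x)\equiv\{y\in K^*:x^Ty=0\}$.

LEMMA 3. *Suppose that $K$ has a $C^1$ interior point map of order $1$. Let $x^j\to\bar x$ in $K$, and let $v^j\to\bar v$ with $v^j\in\operatorname{span}N(x^j)$. Then $h^T\bar v=0$ whenever $\bar x\pm h\in K$.*

*Proof.* Put $M(x)\equiv\Phi'_y(x,0)$, which is continuous on $K$. By (M1), $\Phi'_x(x,0)=0$ and $M(x)$ vanishes on $N(x)$. Rescaling the vectors $x^j$, $\bar x$, and $h$, we may assume that $\|\bar x\|<\rho$. By continuity, $M(\bar x)\bar v=0$.

Let $x\in\operatorname{int}K$ with $\|x\|\le\rho$, and let $w\in B(w^0,\delta)$. For small $t>0$, Lemma 1(b), applied to $(x,0)$ and $tw$, gives $r_t\in K^*$ with
$$\Phi(x+r_t,r_t)=tw,\qquad x^Tr_t\le\kappa_1t,\qquad\text{where }\kappa_1\equiv\kappa(\|w^0\|+\delta).$$
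Since $x$ is interior, $r_t/t$ is bounded. Any accumulation point $y$ satisfies
$$y\in K^*,\qquad M(x)y=w,\qquad x^Ty\le\kappa_1. \tag{9}$$
In particular, the range of $M(x)$ contains a ball, so $M(x)$ is invertible.

Suppose that $\|M(x)v\|=\delta$. Then $v=y^1-y^2$, where $y^1$ and $y^2$ satisfy (9) for $w=w^0+M(x)v$ and $w=w^0$, respectively. If $x\pm h\in K$, then $|h^Ty^i|\le x^Ty^i\le\kappa_1$. By homogeneity,
$$|h^Tv|\le(2\kappa_1/\delta)\,\|M(x)v\|\qquad\forall\,v\in\Re^n.$$
Take $v=\bar v$ and $x=\bar x+te$ with $e\in\operatorname{int}K$, and let $t\downarrow0$. $\square$

THEOREM 4. *Neither of the following proper cones has a $C^1$ interior point map of order $1$:*

(a) *the cone of vectors $(a,b,c,d)\in\Re^4$ satisfying*
$$\begin{pmatrix}a&d\\ d&c\end{pmatrix}\succeq0,\qquad\begin{pmatrix}b&d\\ d&c\end{pmatrix}\succeq0;$$

(b) *the cone of $k\times k$ positive semidefinite matrices with nonnegative entries, for any $k\ge5$.*

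*Proof.* We identify dual vectors with linear functionals. For (a), let $x_t\equiv(1,1,t^2,t)$. The functionals $t^2a-2td+c$ and $t^2b-2td+c$ belong to $N(x_t)$. Hence $a-b\in\operatorname{span}N(x_t)$ for $t>0$. The vector $h\equiv(1,0,0,0)$ satisfies $x_0\pm h\in K$, but $a-b$ does not vanish at $h$. This violates Lemma 3.

For (b), let $X(t)$ be the Gram matrix of
$$e_1+e_3,\quad e_2+e_3,\quad e_3,\quad te_1,\quad te_2,$$
followed by $k-5$ zero vectors, where the $e_i$ are the coordinate vectors of $\Re^k$. Its kernel contains $u\equiv e_4-t(e_1-e_3)$ and $v\equiv e_5-t(e_2-e_3)$. By polarization, $\operatorname{span}N(X(t))$ contains the functional
$$u^TXv=X_{45}-t(X_{24}-X_{34}+X_{15}-X_{35})+t^2(X_{12}-X_{13}-X_{23}+X_{33}).$$
The first five entries on the right vanish at $X(t)$, so each belongs to $N(X(t))$. Therefore $X_{12}-X_{13}-X_{23}+X_{33}$ lies in $\operatorname{span}N(X(t))$ for $t>0$. The leading $3\times3$ block of $X(0)$ is positive definite, and its other entries are zero. Hence $X(0)\pm\varepsilon e_3e_3^T\in K$ for small $\varepsilon>0$, and Lemma 3 is again violated. $\square$

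Thus, for $m=1$, the Lipschitz continuity in Theorem 1 cannot be improved to continuous differentiability.

## 4. Smoother maps on special cones.

We give two constructions. The first shows that the smoothness hypotheses of Theorems 2(a) and 3 are sharp. The second shows that the conclusion of Theorem 2 cannot be strengthened to symmetry.

### 4.1. A cone attaining the lower bound.

We perturb the Lorentz cone and interpolate between a map that is linear in $y$ and one that is linear in $x$.

THEOREM 5. *There is a proper cone $K\subset\Re^3$ that is not semialgebraic and has, for every $m\ge1$, an interior point map of order $m$ and class $C^{2m-1,1}$.*

*Proof.* Throughout, $\varepsilon>0$ is small and $C$ denotes constants independent of $\varepsilon$. Choose a smooth, compactly supported function $\psi$ on $\Re^2$ which, on $B(0,2)$, equals $\exp(-1/u_1)$ for $u_1>0$ and $0$ for $u_1\le0$. Put
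$$q(u)\equiv\tfrac12(1-\|u\|^2)+\varepsilon\psi(u),\qquad D\equiv\{u:q(u)\ge0\}.$$
The function $q$ is strongly concave. Both $D$ and its polar $D^\circ$ are close to the unit disc. Define
$$K\equiv\{x_0(1,u):x_0\ge0,\ u\in D\},\quad\text{so that}\quad K^*=\{y_0(1,-v):y_0\ge0,\ v\in D^\circ\}.$$
On $\operatorname{bd}D$, we have $\|u\|^2-1=2\varepsilon\psi(u)$. Since $\exp(-1/t)$ is not semialgebraic on $(0,\frac12)$, the cone $K$ is not semialgebraic.

Let $h\equiv2q-u^T\nabla q$ and $\gamma\equiv-\nabla q/h$. The functions $h-1$ and $\gamma(u)-u$ have compact support and are $O(\varepsilon)$ in the $C^2$ norm. Hence $\gamma$ is a diffeomorphism of $\Re^2$. Denote its inverse by $\eta$. We have
$$1-u^T\gamma(u)=2q(u)/h(u). \tag{10}$$
For $u\in\operatorname{bd}D$, the outer normal $\gamma(u)$ is therefore the unique $v\in D^\circ$ with $u^Tv=1$. Every point of $\operatorname{bd}D^\circ$ arises in this way.

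Choose a smooth function $\theta:\Re\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For nonzero $x=x_0(1,u)\in K$ and $y=y_0(1,-v)\in K^*$, put
$$g\equiv1-u^Tv,\qquad t\equiv\log(x_0/y_0),\qquad d\equiv\gamma(u)-v,$$
$$R\equiv\theta(t)\,d+(1-\theta(t))(u-\eta(v)),\qquad \Phi(x,y)\equiv x_0y_0\,(g,R).$$
Set $\Phi\equiv0$ if $x=0$ or $y=0$, and let $S\equiv\{(w_0,\bar w):\|\bar w\|\le\varepsilon w_0\}$.

For $t\ge1$, the map $\Phi$ is linear in $y$ with coefficients smooth in $x$. For $t\le-1$, the roles are reversed. Thus $\Phi$ extends smoothly to a neighborhood of each point of $\Omega\setminus\{0\}$. It vanishes on $\mathcal C$, and its first component is $x^Ty$. This proves (M1), (M4), and order $1$.

Since $u=\eta(v+d)$, we can write $R=Md$, where
$$M\equiv\theta(t)I+(1-\theta(t))\int_0^1\eta'(v+sd)\,ds=I+O(\varepsilon).$$
The first derivatives of $M$ in $(u,v,t)$ are bounded by $C$. If $u\in\operatorname{bd}D$, then $g=u^Td$. If $v\in\operatorname{bd}D^\circ$, then $g=v^T(\eta(v)-u)$. In both cases $g\le C\|R\|$, whereas $\|R\|<\varepsilon g$ on $\mathcal U$. Pairs with $u=v=0$ lie in $\mathcal U$. This proves (M2).

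To verify (M3), let $\dot\Phi=0$ at a point of $\mathcal U$, and write
$$\alpha\equiv\dot x_0/x_0,\quad\beta\equiv\dot y_0/y_0,\quad a\equiv v^T\dot u,\quad b\equiv u^T\dot v,\quad\xi\equiv\alpha-a/g.$$
We have $\dot g=-a-b$, so the first component of $\dot\Phi=0$ gives $\beta-b/g=-\xi$. Hence $g\dot t=2g\xi+a-b$ and
$$\frac{\dot x^T\dot y}{x_0y_0}=\alpha\beta g-\alpha b-\beta a-\dot u^T\dot v=-g\xi^2-\frac{ab}{g}-\dot u^T\dot v. \tag{11}$$
Define $\Lambda\ge0$ by
$$\Lambda^2\equiv2g\xi^2+\frac{a^2+b^2}{g}+\|\dot u\|^2+\|\dot v\|^2.$$
It is positive when $(\dot x,\dot y)\ne0$.

The vector $\omega\equiv R/g$ satisfies $\|\omega\|<\varepsilon$ and $\dot\omega=0$. Differentiating $d=gM^{-1}\omega$, and using $g\le3$ and $|\dot g|+g|\dot t|\le C\sqrt g\,\Lambda$, we obtain
$$\|d\|\le C\varepsilon g,\qquad\|\dot d\|\le C\varepsilon\sqrt g\,\Lambda.$$
Since $\dot v=\gamma'\dot u-\dot d$, it follows that $\|\dot u-\dot v\|\le C\varepsilon\Lambda$.

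Differentiating (10) gives $\gamma^T\dot u-u^T\gamma'\dot u=-(g-u^Td)\dot h/h$. As $|\dot h|\le C\varepsilon\|\dot u\|$, we get
$$|a-b|=\big|-(g-u^Td)\dot h/h-d^T\dot u+u^T\dot d\,\big|\le C\varepsilon\sqrt g\,\Lambda.$$
Substitution in (11) yields
$$-\frac{2\,\dot x^T\dot y}{x_0y_0}=\Lambda^2-\frac{(a-b)^2}{g}-\|\dot u-\dot v\|^2\ge(1-C\varepsilon^2)\Lambda^2.$$
This proves (M3) for small $\varepsilon$.

Finally, let $\Phi_m\equiv(x^Ty)^{m-1}\Phi$. It has the same zero set and the same set $\mathcal U$ as $\Phi$, and the two derivatives have the same kernel on $\mathcal U$. Its first component is $(x^Ty)^m$, so it is an interior point map of order $m$. It is smooth on $\Omega\setminus\{0\}$ and positively homogeneous of degree $2m$. Its derivatives of order $2m$ are therefore bounded, and those of lower order tend to zero at the origin. Since $\Omega$ is convex, $\Phi_m$ is of class $C^{2m-1,1}$. $\square$

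For this cone, $m(k)=\lfloor k/2\rfloor+1$ for every $k$, so the lower bound of Corollary 1 is attained. Symmetric cones are cones of squares and hence semialgebraic. Thus $C^2$ cannot be replaced by $C^{1,1}$ in Theorem 3.

### 4.2. Hyperbolicity cones.

Let $K$ be the closed hyperbolicity cone of a hyperbolic polynomial $p$ of degree $\nu$, and assume that $K$ is proper. Fix $e\in\operatorname{int}K$ and normalize $p(e)=1$. Then $p>0$ on $\operatorname{int}K$ and $p=0$ on $\operatorname{bd}K$. For $x\in\operatorname{int}K$, put
$$F\equiv-\log p,\qquad s\equiv-\nabla F(x),\qquad\|h\|_x^2\equiv h^T\nabla^2F(x)h.$$

We recall some standard facts [9]. The roots of $\lambda\mapsto p(\lambda x-h)$ are real, and they are all nonnegative exactly when $h\in K$. Their sum is $s^Th$, the sum of their squares is $\|h\|_x^2$, and their product is $p(h)/p(x)$. It follows that $s\in K^*$, $s^Tx=\nu$, and $\|h\|_x\,x\pm h\in K$. In particular, $\|\cdot\|_x$ is a norm, and
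$$|v^Th|\le(v^Tx)\|h\|_x\quad\forall\,v\in K^*,\qquad\|e\|_x\le s^Te,\qquad p(x)(s^Te)^\nu\ge1. \tag{12}$$

THEOREM 6. *Every proper hyperbolicity cone of a polynomial of degree $\nu$ has a polynomial interior point map of order $10\nu(\nu+1)$.*

*Proof.* Choose a basis $a_1,\dots,a_n$ of $\Re^n$ contained in $K^*$, with dual basis $b_1,\dots,b_n$. Let $m\equiv10\nu(\nu+1)$, $c\equiv1/(100n\nu)$, $\mu\equiv x^Ty/(\nu+1)$, and $S\equiv\Re^n_+$. Define
$$\Phi_i(x,y)\equiv\mu^{m-\nu-1}(e^Ty)^\nu\,(a_i^Tx)\,b_i^T\big(p(x)y-\mu\nabla p(x)\big)-c\mu^m.$$
For $(x,y)\in\Omega$ with $x\in\operatorname{int}K$ and $\mu>0$, define $Y$, $\omega$, and $\pi>0$ by
$$Y\equiv\frac y\mu=s+\sum_i\omega_i\frac{a_i}{a_i^Tx},\qquad\pi\equiv p(x)(e^TY)^\nu. \tag{13}$$
Then $\sum_i\omega_i=1$ and $\Phi_i=\mu^m(\pi\omega_i-c)$. If $\omega\ge0$, then $e^TY\ge s^Te$, and so $\pi\ge1$ by (12).

We claim that $\|\Phi\|_\infty\ge c\mu^m$. Otherwise $0<\pi\omega_i<2c$ for all $i$. This gives $\omega>0$ and $\pi<2nc<1$, a contradiction. By continuity, the claim holds on all of $\Omega$. Since $\Phi=0$ when $\mu=0$, we obtain (M1), (M4), and order $m$.

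If $\Phi>0$, then $\mu>0$, and the identity
$$\sum_i\Phi_i=\mu^{m-\nu}(e^Ty)^\nu p(x)-nc\mu^m$$
shows that $x\in\operatorname{int}K$. Then $\omega>0$, and (13) gives $y\in\operatorname{int}K^*$. Taking $\omega_i=1/n$ in (13) produces a point of $\mathcal U$. Thus (M2) holds.

Now let $\dot\Phi=0$ at a point of $\mathcal U$, and put $\lambda\equiv\dot\mu/\mu$ and $\sigma\equiv\dot\pi/\pi$. Differentiating first $\sum_i\Phi_i$ and then each $\Phi_i$ gives
$$m\lambda=-\frac{\pi\sigma}{\pi-nc},\qquad\dot\omega_i=\frac{c\sigma(n\omega_i-1)}{\pi-nc}.$$
Hence $|\lambda|\le2|\sigma|/m$ and $\|\dot\omega\|_1\le|\sigma|/(25\nu)$. Differentiating (13) gives
$$\dot Y=-\nabla^2F(x)\dot x-\sum_i\omega_i\frac{a_i^T\dot x}{(a_i^Tx)^2}\,a_i+\sum_i\dot\omega_i\frac{a_i}{a_i^Tx}.$$
By (12), $|e^T\dot Y|\le(e^TY)(2\|\dot x\|_x+\|\dot\omega\|_1)$. Since $\sigma=s^T\dot x+\nu\,e^T\dot Y/e^TY$, we find that $|\sigma|\le3\nu\|\dot x\|_x+|\sigma|/25$. Thus $|\sigma|\le4\nu\|\dot x\|_x$. Using (12) once more,
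$$\frac{\dot x^T\dot y}{\mu}=\lambda\,Y^T\dot x+\dot x^T\dot Y\le\Big(\frac{8\nu(\nu+1)}m-1+\frac4{25}\Big)\|\dot x\|_x^2=-\frac1{25}\|\dot x\|_x^2.$$
If $\dot x=0$, then $\sigma$, $\lambda$, and $\dot\omega$ vanish, and so does $\dot y$. This proves (M3). $\square$

The cones in Theorem 4 are spectrahedral and hence are hyperbolicity cones. They therefore have polynomial interior point maps, although none of order $1$ is even continuously differentiable. We do not know whether the converse of Theorem 2 holds, that is, whether every semialgebraic proper cone has a $C^\infty$ interior point map of finite order.
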